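# Plants for which generalized Filippov solutions are unavoidable, and a sharp bound on their regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeber introduced generalized Filippov solutions because certain closed loops with prescribed-time convergence have trajectories of unbounded variation. This note exhibits a class of plants for which no controller avoids that effect, and determines how much regularity can be retained. The plants are control-affine, with an unconstrained input, a real-analytic input matrix of full column rank at the origin, and a bounded disturbance acting on all state equations. If the input fields violate the Lie algebra rank condition at the origin, then every causal controller achieving prescribed-time convergence produces, for some disturbance, a trajectory with infinite $p$-variation for all $p<2$. If the rank condition holds at some other point, the bound is sharp: on suitable balls of initial states, a concave modulus of continuity $\omega$ can be guaranteed if and only if $\int_0^1\omega(h)^2h^{-2}\,dh=\infty$. An explicit global design is given for a third-order polynomial plant with controllable linearization.

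**Keywords:** Filippov solution; prescribed-time control; $p$-variation; Lie brackets; fundamental limitations

## 1 Introduction

Prescribed-time controllers steer a state to zero at a given instant $T$, typically by means of gains that are singular at $T$ (Song et al., 2017). Seeber (2023) observed that the resulting trajectories may have unbounded variation, so that they cannot pass $T$ as solutions in the sense of Filippov (1988). He restored continuability by replacing absolute continuity with the weaker ACG$_*$ property. His examples are particular closed loops. They leave open whether a better controller would always yield classical solutions, or at least solutions that are nearly as regular.

Known limitations of prescribed-time control concern other quantities. Shakouri (2022) and Abdel Aal et al. (2026) bound gains from below, but their bounds are compatible with Lipschitz trajectories. Aldana-López et al. (2023) study sensitivity to noise. In impulsive control, Motta and Sartori (2017) develop a solution concept for inputs whose variation becomes infinite at the final time, in a setting without unknown disturbances. Designs for nonholonomic plants, such as those of Zhou et al. (2023) and Grushkovskaya et al. (2026), treat input fields that satisfy the Lie algebra rank condition at the target.

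The present note shows that, for the plants described in Section 2, this rank condition separates two very different cases. If it holds at the origin, classical solutions are attainable from nearby initial states. If it fails there, every causal controller loses not only bounded variation, but also finite $p$-variation for all $p<2$. This happens even for a plant in which each disturbance, if known in advance, could be handled by a bounded input. Provided that the rank condition holds somewhere, generalized solutions remain attainable from suitable initial states, and their attainable moduli of continuity are characterized exactly. In particular, the best Hölder exponent is $1/2$ for all such plants.

The proofs build on several known ideas. The integral condition on $\omega$ and the use of lacunary sums at the critical exponent go back to Young (1936, 1938). The frequencies are selected as by Oskolkov (1977). Generating Lie brackets by oscillations is a technique of Kurzweil and Jarník (1987) and Sussmann and Liu (1991), and the remainder estimate used for it is due to Davie (2008). The design of classical solutions adapts homogeneous feedback, cf. M'Closkey and Murray (1997), and is included to complete the characterization. The contributions are the lower bound over all causal controllers and the feedback that attains it.

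Section 2 states the control problem, and Section 3 illustrates the obstruction. Theorem 4.3 in Section 4 is the lower bound, and Theorem 5.3 in Section 5 shows its sharpness. Section 6 presents a design example and Section 7 concludes. Lemmas are proven in the appendix.

**Notation:** Increments are written as $x_{st}=x(t)-x(s)$. Smooth means $C^\infty$, and $C_c^\infty$ denotes smooth functions with compact support. The Jacobian with respect to the state is $D$, and $[X,Y]=DY\,X-DX\,Y$. AC and LAC abbreviate absolutely and locally absolutely continuous. The letter $C$ denotes constants that may change from line to line.

## 2 Plants, controllers, and solutions

Let $T,W>0$ and consider the plant
$$\dot x=f(x)+G(x)u+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Throughout, $f$ is locally Lipschitz, the columns $g_1,\dots,g_m$ of $G$ are real analytic on $\mathbb R^n$, and $\operatorname{rank}G(0)=m$. A *disturbance* is a measurable function $w$ with $\|w(t)\|\le W$.

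Denote by $\mathcal L(x)$ the span of the values at $x$ of the $g_i$ and all their iterated Lie brackets. The rank condition holds on the open set
$$\mathcal R=\{x:\mathcal L(x)=\mathbb R^n\}.$$

A function is AC$_*$ on a set $\mathcal S$ if the sum of its oscillations over finitely many non-overlapping intervals with endpoints in $\mathcal S$ tends to zero, uniformly, with the total length of these intervals. It is ACG$_*$ on an interval if it is continuous and the interval is a countable union of sets on which it is AC$_*$. This class contains the LAC functions and is closed under sums and under application of Lipschitz maps. Its members are differentiable almost everywhere, and they are constant if the derivative vanishes almost everywhere (Gordon, 1994, Chapter 6). *Classical* and *generalized* Filippov solutions are the LAC and ACG$_*$ functions, respectively, that satisfy the Filippov inclusion almost everywhere (Seeber, 2023).

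The lower bound uses a wide notion of controller.

**Definition 2.1.** A *causal controller* for the initial state $x_0$ assigns to each disturbance $w$ an ACG$_*$ trajectory $x_w:[0,T)\to\mathbb R^n$ with $x_w(0)=x_0$ such that

a) $\dot x_w-f(x_w)-w\in\operatorname{im}G(x_w)$ almost everywhere;

b) $x_w=x_{\tilde w}$ on $[0,t]$ whenever $w=\tilde w$ almost everywhere on $[0,t]$.

It is *regulating* if $\lim_{t\to T}x_w(t)=0$ for all $w$.

This covers dynamic, sampled, and discontinuous controllers, including those that measure the disturbance. A trajectory tending to zero is always extended by $x(T)=0$, and is then ACG$_*$ on $[0,T]$. The positive results use a much narrower notion.

**Definition 2.2.** A *piecewise smooth feedback* is a control law $u=k(x,t)$ for which $[0,T)$ splits into consecutive intervals, accumulating only at $T$, on each of which $k$ agrees with a $C_c^\infty$ function of $(x,t)$.

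Under such a feedback, solutions are unique and classical before $T$. A solution tending to zero is a generalized Filippov solution on $[0,T]$. It can be concatenated with any classical solution that starts at the origin at time $T$.

## 3 Motivating example

**Example 3.1.** Consider, with a scalar disturbance $|w|\le W$, the plant
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1+x_3(x_1u_2-x_2u_1)+w. \tag{2}$$
Its linearization at the origin consists of an integrator and a double integrator, and is therefore controllable.

If $w$ is known in advance, every initial state can be steered to zero by a bounded input. Constant inputs first bring $x_1$ and $x_2$ to zero at time $T/2$. Afterwards, $u_2=0$ gives $\dot x_3=x_1+w$, and $x_1=c(t-T/2)(T-t)$ with a suitable constant $c$ yields $x(T)=0$.

Now let $w$ be unknown. Along an AC trajectory, the factor $x_1u_2-x_2u_1$ is integrable. Variation of constants then shows that $x(T)=0$ requires
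$$x_3(t)=-\int_t^Tw(s)\,ds+o(T-t).$$
The present state would thus have to predict the future mean of the disturbance. If $(x_1,x_2)$ instead follows a spiral of infinite length, the same factor can act as a singular damping gain for $x_3$.

Here, $[g_1,g_2]=(0,0,2x_3)$, and both input fields are tangent to the plane $x_3=0$. Hence $\mathcal L(0)$ is that plane and $\mathcal R=\{x:x_3\ne0\}$. △

## 4 Unavoidable loss of regularity

### 4.1 Measures of regularity

A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The quotient $\omega(h)/h$ is then nonincreasing. Define
$$[x]_\omega=\sup_{s<t}\frac{\|x_{st}\|}{\omega(t-s)},\qquad J_\omega(h)=\int_0^h\frac{\omega(s)^2}{s^2}\,ds .$$
For $p\ge1$, a function has *finite $p$-variation* if the sums $\sum_j\|x_{s_js_{j+1}}\|^p$ over all partitions are bounded.

**Definition 4.1.** A function $x$ on a compact interval is *Young regular* if there exist a modulus $\omega$ with $J_\omega(1)<\infty$ and a continuous, strictly increasing function $\vartheta$ such that
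$$\|x_{st}\|\le\omega(\vartheta_{st})\quad\text{for all }s\le t. \tag{3}$$

Every continuous function of finite $p$-variation with $p<2$ is Young regular, and so is, in particular, every AC function. Indeed, take $\omega(h)=h^{1/p}$ and let $\vartheta(t)-t$ be the supremum of the above sums up to time $t$. This supremum is continuous in $t$ (Friz and Victoir, 2010, Chapter 5).

The following lemma carries Young's inequality over to ACG$_*$ solutions.

**Lemma 4.2.** *Let $x$ and $F$ be ACG$_*$ on a compact interval, and let $x$ satisfy (3) with $J_\omega(1)<\infty$. Suppose that $\dot F=A\dot x$ almost everywhere, where the matrix function $A$ satisfies $\|A_{st}\|\le\Lambda\,\omega(\vartheta_{st})$. Then*
$$\|F_{st}-A(s)x_{st}\|\le\Lambda\,\vartheta_{st}\,J_\omega(\vartheta_{st})\quad\text{for all }s\le t .$$

### 4.2 Lower bound for causal controllers

Let $t_j=T(1-3^{-j})$. Given a vector $d$ with $\|d\|\le W$ and a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of signs $\pm1$, define the disturbance
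$$w_\sigma(t)=\sigma_jd\quad\text{for }t\in[t_j,t_{j+1}). \tag{4}$$

**Theorem 4.3.** *Suppose that $0\notin\mathcal R$, and choose $d\notin\mathcal L(0)$ with $\|d\|\le W$. For every initial state and every causal controller, there are at most countably many $\sigma$ for which $x_{w_\sigma}$ tends to zero at $T$ and is Young regular on $[0,T]$.*

*In particular, for a regulating controller, all but countably many of these trajectories have infinite $p$-variation for every $p\in[1,2)$.*

**Remark 4.4.** The controller need only be defined on the disturbances (4). Filippov closed loops with non-unique solutions on $[0,T)$ are therefore covered by selecting, successively, one solution on $[t_j,t_{j+1}]$ for each word $\sigma_0,\dots,\sigma_j$. The assumption on the rank of $G(0)$ cannot be dropped: $\dot x=xu+w$ is regulated by $u=-2/(T-t)$ with Lipschitz trajectories.

*Proof.* Let $q=n-\dim\mathcal L(0)\ge1$. By the theorem of Nagano (1966), an analytic submanifold passes through the origin whose tangent space at each of its points $x$ is $\mathcal L(x)$. Write it locally as $\zeta(x)=0$ with a submersion $\zeta=(\zeta_1,\dots,\zeta_q)$, so that $\ker D\zeta(0)=\mathcal L(0)$.

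Near the origin, the orthogonal projector $\Pi(x)$ onto $\operatorname{im}G(x)$ is smooth. The matrix $A=D\zeta\,\Pi$ vanishes where $\zeta=0$. Hadamard's lemma thus gives
$$A(x)=\sum_{l=1}^q\zeta_l(x)M_l(x) \tag{5}$$
near the origin, with smooth matrices $M_l$.

Consider a trajectory with $x(T)=0$ that satisfies (3) with $J_\omega(1)<\infty$, and put $z=\zeta(x)$ near $T$. Since $\Pi$ fixes $\dot x-f(x)-w$,
$$\dot z=A(x)\dot x+b,\qquad b=\big(D\zeta(x)-A(x)\big)\big(f(x)+w\big)$$
holds almost everywhere. Here $b=D\zeta(0)(f(0)+w)+o(1)$ as $t\to T$. It is shown next that
$$z(T-\tau)=-\int_{T-\tau}^Tb(s)\,ds+o(\tau)\quad\text{as }\tau\to0. \tag{6}$$

Fix a small $\tau$, and set $H=\vartheta(T)-\vartheta(T-\tau)$ and $\delta=\omega(2H)$. On $[T-\tau,T]$, inequality (3) remains true with $\tilde\vartheta(t)=\vartheta(t)+Ht/\tau$ in place of $\vartheta$. Write $\omega_{st}=\omega(\tilde\vartheta_{st})$. Since $\tilde\vartheta_{st}\le2H$, concavity yields
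$$\omega_{st}\le\delta,\qquad t-s\le\frac{\tau}{H}\tilde\vartheta_{st}\le\frac{2\tau}{\delta}\,\omega_{st}. \tag{7}$$

Let $\Lambda=\sup\|z_{st}\|/\omega_{st}$ on this interval. It is finite because $\zeta$ is Lipschitz. From $z(T)=0$ one has $\|z\|\le\Lambda\delta$. By (5), along the trajectory,
$$\|A\|\le C\Lambda\delta,\qquad\|A_{st}\|\le C\Lambda\,\omega_{st},$$
with $C$ independent of $\tau$. Apply Lemma 4.2 to $F=z-\int b$ and use $h\le\omega(h)/\omega(1)$ for $h\le1$. This gives
$$\Big\|z_{st}-\int_s^tb\Big\|\le\varepsilon\Lambda\,\omega_{st},\qquad\varepsilon=C\big(\delta+J_\omega(2H)\big), \tag{8}$$
and $\varepsilon\to0$ as $\tau\to0$. Since $b$ is bounded, (7) and (8) imply $\Lambda\le C\tau/\delta+\varepsilon\Lambda$. Hence $\Lambda\delta\le C\tau$ for small $\tau$, and (8) with $s=T-\tau$, $t=T$ proves (6).

Now choose a row vector $c$ with $c\,D\zeta(0)d=1$ and define
$$P_j=-\frac{c\,\zeta(x_{w_\sigma}(t_j))}{T-t_j}-c\,D\zeta(0)f(0),$$
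setting $P_j=0$ if the state is outside the domain of $\zeta$. By causality, $P_j$ is a function of $\sigma_0,\dots,\sigma_{j-1}$ alone. If $x_{w_\sigma}$ tends to zero and is Young regular, then (6) gives
$$P_j=\frac23\sum_{l=0}^\infty3^{-l}\sigma_{j+l}+o(1),\qquad\text{hence}\qquad\sigma_jP_j\ge\frac13-o(1).$$
Consequently, $\sigma_j=\operatorname{sign}P_j(\sigma_0,\dots,\sigma_{j-1})$ for all $j$ from some $j_0$ onward. Such a sequence is determined by its first $j_0$ entries, so there are at most countably many of them. ∎

## 5 Attainable regularity

### 5.1 Generalized solutions

The design keeps the state in a tube that lies in $\mathcal R$ and shrinks to the origin. The first lemma provides the tube.

**Lemma 5.1.** *If $\mathcal R\ne\emptyset$, then some connected component $\Omega$ of $\mathcal R$ has the origin in its closure. For each such $\Omega$ and each closed ball $\mathcal B\subset\Omega$ of positive radius, there are smooth functions $r:[0,T]\to\mathbb R^n$ and $\rho:[0,T]\to\mathbb R$ with the following properties:*

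a) *$r(T)=0$, $\rho(T)=0$, and $\rho>0$ on $[0,T)$;*

b) *the balls $\mathcal B(t)=\{x:\|x-r(t)\|\le\rho(t)\}$ lie in $\Omega$ for $t<T$, and $\mathcal B(0)=\mathcal B$.*

The second lemma is the main step. It emulates an arbitrary vector field on $\mathcal R$ with an error that is small in the seminorm $[\cdot]_\omega$, uniformly over all disturbances. It requires only smoothness of $G$.

**Lemma 5.2.** *Let $\omega$ be a modulus with $J_\omega(1)=\infty$, let $\mathcal I$ be a compact interval, and let $W'\ge0$ and $\varepsilon>0$. Let $U(x,t)$ be a smooth vector field with compact support in $\mathcal R\times\mathbb R$. Then there is $k\in C_c^\infty$ such that the solutions of*
$$\dot x=G(x)k(x,t)+w,\qquad\dot{\bar x}=U(\bar x,t)+w$$
*satisfy $[x-\bar x]_\omega\le\varepsilon$ on $\mathcal I$, for every common initial state and every measurable $w$ with $\|w\|\le W'$.*

**Theorem 5.3.** *Let $\Omega$ be a connected component of $\mathcal R$ with $0\in\overline\Omega$, let $\mathcal B\subset\Omega$ be a closed ball, and let $\omega$ be a modulus with $J_\omega(1)=\infty$. Then there are a piecewise smooth feedback and a constant $C$ such that, for all $x(0)\in\mathcal B$ and all disturbances, the solution of (1) exists on $[0,T)$ and satisfies*
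$$\|x(t)\|\le C(T-t),\qquad[x]_\omega\le C .$$

*Proof.* Take $r,\rho$ from Lemma 5.1. Multiply $f$ by a $C_c^\infty$ function that equals one near the compact set $\bigcup_t\{x:\|x-r(t)\|\le2\rho(t)\}$. The trajectories constructed below stay in this set, so by uniqueness they are also those of the original plant. The sum $\tilde w=f(x)+w$ may now be treated as a disturbance bounded by $W'=W+\sup\|f\|$.

Let $\lambda=2W'+\max|\dot\rho|$. For each $\mathcal I_j=[t_j,t_{j+1}]$, choose $U_j\in C_c^\infty$ with support in $\mathcal R\times\mathbb R$ such that
$$U_j(x,t)=\dot r(t)-\lambda\,\frac{x-r(t)}{\rho(t)}$$
near $\{(x,t):t\in\mathcal I_j,\ x\in\mathcal B(t)\}$.

Let $\dot{\bar x}=U_j(\bar x,t)+\tilde w$ with $\bar x(t_j)\in\mathcal B(t_j)$. The normalized error $\eta=(\bar x-r)/\rho$ obeys
$$\frac{d}{dt}\|\eta\|\le-\frac{2W'}{\rho}\Big(\|\eta\|-\frac12\Big)$$
almost everywhere. Thus $\|\eta\|\le1$ on $\mathcal I_j$, and $\|\eta(t_{j+1})\|\le1-\mu_j$ with $\mu_j\in(0,1)$ independent of the initial state and of $\tilde w$. Moreover,
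$$\|\dot{\bar x}\|\le L:=\max\|\dot r\|+\lambda+W',$$
where $L$ does not depend on $j$.

On $\mathcal I_j$, use the feedback that Lemma 5.2 provides for $U_j$ with accuracy
$$\varepsilon_j=\min\Big\{2^{-j},\ \frac{\mu_j\min_{\mathcal I_j}\rho}{\omega(T)}\Big\}.$$
Compare $x$ on $\mathcal I_j$ with the solution $\bar x$ that starts at $x(t_j)$. Then $\|x-\bar x\|\le\mu_j\rho$ on $\mathcal I_j$. By induction, $x(t_j)\in\mathcal B(t_j)$ for all $j$, and $\|x-r\|\le2\rho$ throughout. This proves the first estimate.

Summing the increments over the intervals $\mathcal I_j\cap[s,t]$ gives
$$\|x_{st}\|\le L(t-s)+\sum_{j}\varepsilon_j\,\omega(t-s)\le\Big(\frac{LT}{\omega(T)}+2\Big)\omega(t-s),$$
which is the second estimate. ∎

### 5.2 Classical solutions and characterization

**Proposition 5.4.** *Let $\Omega$ and $\mathcal B$ be as in Theorem 5.3, and suppose that $0\in\Omega$. Then there is a piecewise smooth feedback for which, for every disturbance, all solutions starting in $\mathcal B$ are AC on $[0,T]$ and satisfy $x(T)=0$.*

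*Proof.* Nilpotent approximation provides the following (Jean, 2014, Chapter 2). There are local coordinates $y$ centered at the origin and integer weights $1\le\nu_1\le\dots\le\nu_n=\nu$ such that, with $\Delta_\varepsilon=\operatorname{diag}(\varepsilon^{\nu_l})$, the matrices
$$G^\varepsilon(\eta)=\varepsilon\Delta_\varepsilon^{-1}G(\Delta_\varepsilon\eta)$$
converge locally uniformly as $\varepsilon\to0$. The limit $\hat G$ is polynomial, and its columns satisfy the rank condition everywhere.

Let $\mathcal Q$ be the closed unit ball. Apply Lemma 5.2 to $\hat G$, with $\omega(h)=\sqrt h$ and a field equal to $-\lambda\eta$ near $\mathcal Q$, where $e^{-\lambda}<2^{-\nu}$. This yields $\hat k\in C_c^\infty$ such that the flow of $d\eta/d\theta=\hat G(\eta)\hat k(\eta,\theta)$ over $[0,1]$ maps $\mathcal Q$ into the interior of $\Delta_{1/2}\mathcal Q$.

On a time interval of length $\varepsilon^{\nu+1}$ with normalized time $\theta\in[0,1]$, apply $u=\varepsilon^{-\nu}\hat k(\eta,\theta)$, where $\eta=\Delta_\varepsilon^{-1}y$. Then
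$$d\eta/d\theta=G^\varepsilon(\eta)\hat k(\eta,\theta)+O(\varepsilon)$$
for bounded $\eta$, uniformly in $w$. By continuous dependence, for all small $\varepsilon$ this feedback maps $\Delta_\varepsilon\mathcal Q$ into $\Delta_{\varepsilon/2}\mathcal Q$ along trajectories of variation at most $C\varepsilon$.

Concatenate these steps for $\varepsilon=2^{-j}\varepsilon_0$, $j\ge0$, so that they fill an interval $[T',T)$ with $T-T'\le2\varepsilon_0^{\nu+1}$. Before $T'$, use the feedback of Theorem 5.3. It gives $\|y(T')\|\le C\varepsilon_0^{\nu+1}$, so that $y(T')\in\Delta_{\varepsilon_0}\mathcal Q$ for small $\varepsilon_0$. The resulting solutions tend to zero and have integrable derivatives. ∎

A function with Hölder exponent $1/2$ has finite $p$-variation for all $p\ge2$. Theorems 4.3 and 5.3 and Proposition 5.4 therefore combine as follows.

**Corollary 5.5.** *Suppose that $\mathcal R\neq\emptyset$, and let $x_0$ lie in a connected component of $\mathcal R$ whose closure contains the origin. Call a property attainable if some regulating causal controller for $x_0$ guarantees it on $[0,T]$ for all disturbances. Then:*

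a) *absolute continuity is attainable if and only if $0\in\mathcal R$;*

b) *if $0\notin\mathcal R$, finite $p$-variation is attainable if and only if $p\ge2$;*

c) *if $0\notin\mathcal R$, then $[x]_\omega<\infty$ is attainable for a modulus $\omega$ if and only if $J_\omega(1)=\infty$.*

*In each attainable case, a piecewise smooth feedback suffices.*

**Remark 5.6.** Item c) resolves logarithmic factors. A modulus equal to $\sqrt h\,(\ln\frac1h)^{-\beta}$ near zero is attainable exactly for $\beta\le1/2$.

## 6 Design example: several prescribed times

The plant (2) is now regulated from all initial states by an explicit feedback. The same formula handles any compact set $\mathcal D\subset(0,T]$ of prescribed times that has measure zero and contains $T$. The choice $\mathcal D=\{T\}$ is the problem considered so far.

Let $\tau(t)=\min(\mathcal D\cap[t,T])-t$ be the time remaining until the next prescribed instant. With $y=x_1+\mathrm ix_2$ and $u=u_1+\mathrm iu_2$, set
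$$u=\Big(1-\frac{2\mathrm i}{\tau^2}\Big)e^{-\mathrm i/\tau^2}-\frac{2y}{\tau}\quad\text{for }t\in[0,T]\setminus\mathcal D, \tag{9}$$
and $u=0$ at all other times.

**Proposition 6.1.** *Consider the plant (2) and a set $\mathcal D$ as above.*

a) *For every initial state and disturbance, the closed loop with (9) has exactly one generalized Filippov solution on $[0,\infty)$. This solution vanishes on $\mathcal D$.*

b) *Consider any causal controller whose trajectories tend to zero at all points of $\mathcal D$, and for which each $x_w(t)$ is a Borel function of $w\in L^1$. For some disturbance, its trajectory has infinite $p$-variation, for all $p<2$, in every neighborhood of every point of $\mathcal D$.*

**Remark 6.2.** If $\mathcal D$ is a Cantor set, the trajectory in item b) is not a concatenation of countably many classical solutions. The ACG$_*$ definition then cannot be replaced by a piecewise classical one. Cluster points of singular times, which the theorem on indefinite continuation in Seeber (2023) excludes, are likewise forced by the task.

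*Proof.* Consider a component of $[0,T]\setminus\mathcal D$, called a gap, with left endpoint $a$ and length $\ell$. There, $e=y-\tau e^{-\mathrm i/\tau^2}$ satisfies $\dot e=-2e/\tau$, so that $e=e_a\tau^2/\ell^2$ with $e_a=e(a^+)$. Furthermore,
$$x_1u_2-x_2u_1=\operatorname{Im}(\bar yu)=-\frac2\tau+\beta,\qquad|\beta|\le|e|\Big(1+\frac2{\tau^2}\Big).$$
The integral of $|\beta|$ over the gap is at most $B=|e_a|(\ell/3+2/\ell)$. Variation of constants gives
$$|x_3(t)|\le\exp(B)\Big(|x_3(a)|\frac{\tau^2}{\ell^2}+(\ell+|e_a|+W)\,\tau\Big).$$
Hence $\|x\|\le C\tau$ on the gap. If $x(a)=0$, then $|e_a|=\ell$, and $C$ depends only on $T$ and $W$.

Generalized solutions are classical on each gap and after $T$, because their derivative is locally bounded there. They therefore vanish at the right endpoints of all gaps. These endpoints are dense in $\mathcal D$, so every generalized solution vanishes on $\mathcal D$. This also proves uniqueness.

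Conversely, define $x=0$ on $\mathcal D$ and solve the closed loop on each gap and after $T$. The bound $\|x\|\le C\tau$ on $[0,T]$ shows that $x$ is continuous. It also bounds the oscillation over any $[s,t]$ with $s,t\in\mathcal D$ by $2C(t-s)$. Thus $x$ is AC$_*$ on $\mathcal D$, and hence ACG$_*$. This proves a).

For b), place a rescaled copy of the disturbance (4) with $d=(0,0,W)$ on each gap, and choose all signs independently and uniformly at random. Fix a gap and all signs outside it. The proof of Theorem 4.3 uses regularity only near the final time. It shows that only countably many sign sequences on this gap give finite $p$-variation, for some $p<2$, near its right endpoint.

This event is Borel, since rational exponents and partitions suffice to describe it. By Fubini's theorem, it has probability zero. There are countably many gaps, and their right endpoints are dense in $\mathcal D$. Almost every choice of signs therefore has the claimed property. ∎

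## 7 Conclusion

For the considered plants, failure of the Lie algebra rank condition at the origin rules out classical solutions for every regulating causal controller. If the condition holds at some other point, generalized Filippov solutions are attainable from suitable initial states, with exactly those concave moduli of continuity for which $\int_0^1\omega(h)^2h^{-2}\,dh$ diverges. The generalized definition thus enlarges the class of plants that can be regulated in prescribed time, even among plants with controllable linearization. If the rank condition fails everywhere, the lower bound still applies, but attainability is not settled here.

## Appendix A. Proofs

*Proof of Lemma 4.2.* The condition $J_\omega(1)<\infty$ is equivalent to $\sum_k\omega(1/k)^2<\infty$. Under this condition, two functions whose increments are $O(\omega(\vartheta_{st}))$ are Riemann–Stieltjes integrable with respect to each other (Young, 1938). Let $S$ be an indefinite integral $\int A\,dx$.

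Put $h=\vartheta_{st}$ and split $[s,t]$ into $2^k$ parts of equal $\vartheta$-length. The left Riemann sums of levels $k-1$ and $k$ differ by at most $2^{k-1}\Lambda\,\omega(2^{-k}h)^2$. Hence
$$\|S_{st}-A(s)x_{st}\|\le\Lambda\sum_{k\ge1}2^{k-1}\omega(2^{-k}h)^2\le\Lambda hJ_\omega(h). \tag{10}$$

It follows that $\dot S=A\dot x$ wherever $x$ and $\vartheta$ are differentiable, which is almost everywhere. Over non-overlapping intervals, the sum of the right-hand sides of (10) tends to zero with the largest interval length, because $\vartheta$ is monotone and uniformly continuous. Thus $S$ is AC$_*$ on every set on which $x$ is. Consequently, $F-S$ is ACG$_*$ with zero derivative almost everywhere. It is therefore constant, and (10) proves the claim. ∎

*Proof of Lemma 5.1.* Choose $n$ fields among the $g_i$ and their iterated brackets whose determinant $\phi$ is not identically zero. Since $\phi$ is analytic, $\mathcal U=\{\phi\ne0\}\subseteq\mathcal R$ is open, dense, and semianalytic.

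The connected components of a semianalytic set are semianalytic and form a locally finite family. Moreover, each point in the closure of such a set is the starting point of an analytic arc that otherwise lies in it (Łojasiewicz, 1965; Bierstone and Milman, 1988). The origin therefore lies in the closure of a component of $\mathcal U$, which proves the existence of $\Omega$.

For any $\Omega$ with $0\in\overline\Omega$, the set $\mathcal U\cap\Omega$ is dense in $\Omega$ and is a union of components of $\mathcal U$. Hence there is an analytic arc $c$ with $c(0)=0$ and $c(s)\in\mathcal U\cap\Omega$ for small $s>0$. For some $\varepsilon>0$ and integer $N\ge1$, one has $|\phi(c(s))|\ge\varepsilon s^N$ for these $s$. As $\phi$ is locally Lipschitz, the closed ball of radius $\varepsilon's^N$ about $c(s)$ lies in $\mathcal U\cap\Omega$ for a small fixed $\varepsilon'>0$.

Take $r(t)=c(T-t)$ and $\rho(t)=\varepsilon'(T-t)^N$ near $T$. Extend $r$ smoothly within $\Omega$ so that $r(0)$ is the center of $\mathcal B$. Extend $\rho$ smoothly, positive and smaller than the distance from $r(t)$ to the complement of $\Omega$, so that $\rho(0)$ is the radius of $\mathcal B$. ∎

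*Proof of Lemma 5.2.* For $C_c^\infty$ vector fields $U,\tilde U$, let $\operatorname{dist}(U,\tilde U)$ be the supremum of $[x-\tilde x]_\omega$ over their solutions on $\mathcal I$ with common initial state and common additive disturbance $\|w\|\le W'$. This quantity satisfies the triangle inequality.

**Step 1: Reduction to one bracket.** Let $\mathcal M_0=\{Gk:k\in C_c^\infty\}$, and let $\mathcal M_{j+1}$ be the real span of $\mathcal M_j$ and the brackets of its elements. The identity
$$a[X,Y]=[X,aY]-(Da\,X)Y$$
shows inductively that each $\mathcal M_j$ is closed under multiplication by smooth functions $a(x,t)$. After cutting off $X$ outside the support of $a$, it also shows that $ag\in\bigcup_j\mathcal M_j$ for every $a\in C_c^\infty$ and every iterated bracket $g$ of the $g_i$. By a partition of unity, $U$ belongs to some $\mathcal M_j$.

It thus suffices to prove the following claim: for all $X,Y,Z\in C_c^\infty$, smooth functions $\gamma_1(t),\gamma_2(t)$ can be chosen to make
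$$\operatorname{dist}\big(Z+[X,Y],\ Z+\dot\gamma_1X+\dot\gamma_2Y\big)$$
arbitrarily small. Removing one bracket at a time then approximates each element of $\mathcal M_{j+1}$ by elements of $\mathcal M_j$, and induction on $j$ completes the proof.

**Step 2: A small curve enclosing area at unit rate.** Since $J_\omega(1)=\infty$, the quotient $\omega(h)/h$ tends to infinity as $h\to0$. Let $h_1=1$, and let $h_{j+1}$ be the largest $h<h_j$ with
$$\omega(h)\le\tfrac12\omega(h_j),\qquad\frac{\omega(h)}h\ge2\,\frac{\omega(h_j)}{h_j}. \tag{11}$$
Then $h_{j+1}\le h_j/4$, and at least one inequality in (11) is an equality at $h_{j+1}$.

Put $c_j=\omega(h_j)^2/h_j$. The integral of $\omega(h)^2/h^2$ over $[h_{j+1},h_j]$ is at most $4c_{j+1}$ if the first inequality is an equality, and at most $4c_j$ if the second one is. Hence $\sum_jc_j=\infty$. Define
$$\kappa=\Big(\frac12\sum_{j=1}^Nc_j\Big)^{-1/2},\qquad a_j=\kappa\,\omega(h_j),\qquad\gamma=\gamma_1+\mathrm i\gamma_2=\sum_{j=1}^Na_jE_j,$$
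where $E_j(t)=e^{\mathrm it/h_j}$. Then $\sum_{j\le N}a_j^2/h_j=2$, and $\kappa\to0$ as $N\to\infty$. All constants below are independent of $N$, the initial state, and $w$.

Let $h=t-s>0$ and $m_j=\min\{1,h/h_j\}$. Split $\sum_ja_jm_j$ into the terms with $h_j\le h$ and those with $h_j>h$. Both parts are dominated by geometric series, using either (11) or $a_j\le\sqrt{2h_j}$. Therefore
$$|\gamma_{st}|\le2\sum_ja_jm_j\le C\min\{\kappa\,\omega(h),\ \sqrt h,\ \kappa\}. \tag{12}$$

The signed area enclosed by $\gamma$ over $[s,t]$ is
$$\alpha(s,t)=\frac12\operatorname{Im}\sum_{j,k}a_ja_kI_{jk},\qquad I_{jk}=\int_s^t\overline{(E_j-E_j(s))}\,\dot E_k .$$
Direct integration gives $|I_{jj}-\mathrm ih/h_j|\le2m_j$. For $j\ne k$, one has $|I_{jk}|\le5m_jm_k$, as the following three cases show.

- If $h\le h_k$, bound the integrand by $2m_j/h_k$.
- If $h\le h_j$, integrate by parts and argue symmetrically.
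- Otherwise, $m_j=m_k=1$. The frequencies differ by a factor of at least four, so explicit integration gives $|I_{jk}|\le8/3+2$.

Together with (12) and $\sum_ja_j^2m_j\le C\min\{h,\kappa^2\}$, this yields
$$|\alpha(s,t)-h|\le C\min\{h,\kappa^2\}. \tag{13}$$

**Step 3: A uniform second-order expansion.** Let $\dot x=Z+\dot\gamma_1X+\dot\gamma_2Y+w$. With $\xi=(x,t)$ and $v=(\gamma_1,\gamma_2,t,\int w)$, this equation reads $\dot\xi=\sum_iV_i(\xi)\dot v^i$, where the fields $V_i$ and their derivatives are bounded. Set
$$V_{ik}=DV_k\,V_i,\qquad v^{ik}(s,t)=\int_s^t(v^i-v^i(s))\,\dot v^k .$$
For $i,k\le2$, the symmetric part of $v^{ik}$ is $\frac12v^i_{st}v^k_{st}$, and $v^{12}-v^{21}=2\alpha$. By (12) and (13), for $h\le1$ one has $\|v_{st}\|\le C\sqrt h$ and $|v^{ik}|\le Ch$. If $i>2$ or $k>2$, then even $|v^{ik}|\le Ch^{3/2}$, after integration by parts where needed.

Following Davie (2008), consider the remainder
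$$R(s,t)=\xi_{st}-\sum_iV_i(\xi(s))v^i_{st}-\sum_{i,k}V_{ik}(\xi(s))v^{ik}(s,t).$$
Let $\theta$ be the midpoint of $[s,t]$. From $v^{ik}(s,t)=v^{ik}(s,\theta)+v^{ik}(\theta,t)+v^i_{s\theta}v^k_{\theta t}$ one obtains
$$\begin{aligned}R(s,t)-R(s,\theta)-R(\theta,t)={}&\sum_k\Big[V_k(\xi(\theta))-V_k(\xi(s))-\sum_iV_{ik}(\xi(s))v^i_{s\theta}\Big]v^k_{\theta t}\\&+\sum_{i,k}\big[V_{ik}(\xi(\theta))-V_{ik}(\xi(s))\big]v^{ik}(\theta,t).\end{aligned}$$
The first bracket is $O(h+\|R(s,\theta)\|)$ and the second is $O(\sqrt h+\|R(s,\theta)\|)$.

For $h_*\le1$, the supremum $K$ of $\|R(s,t)\|/h^{3/2}$ over $h\le h_*$ is finite, because $R=O(h^2)$ for each fixed $N$. The displayed identity implies
$$K\le2^{-1/2}K+C+C\sqrt{h_*}\,K.$$
Hence $K\le C$ for a sufficiently small $h_*$ that does not depend on $N$. For $h\le h_*$, it follows that
$$x_{st}=\int_s^tw+Zh+X\,(\gamma_1)_{st}+Y\,(\gamma_2)_{st}+[X,Y]\,\alpha(s,t)+O\big(|\gamma_{st}|^2+h^{3/2}\big), \tag{14}$$
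with all fields evaluated at $(x(s),s)$.

**Step 4: Comparison.** The solution of $\dot{\bar x}=Z+[X,Y]+w$ satisfies
$$\bar x_{st}=\int_s^tw+(Z+[X,Y])(\bar x(s),s)\,h+O(h^2).$$
Let $e=x-\bar x$, and let $N$ be so large that $\mu=\kappa^{1/3}\le h_*$. By (12)–(14), for $h\le h_*$,
$$\|e_{st}\|\le C\big(h\|e(s)\|+\kappa+h^{3/2}\big),\qquad\|e_{st}\|\le C\big(\kappa\,\omega(h)+h\big). \tag{15}$$

Apply the first inequality over $O(\mu^{-2})$ steps of length at most $\mu^2$. The discrete Gronwall lemma gives $\|e\|\le C\mu$ on $\mathcal I$. Use this bound for $h>\mu$, and the second inequality in (15) for $h\le\mu$. The result is
$$[e]_\omega\le C\Big(\kappa+\frac{\mu}{\omega(\mu)}\Big),$$
which tends to zero as $N\to\infty$. This proves the claim of Step 1. ∎
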